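# Stationary tails disentangle few-body potentials from a switching temperature in softly confined systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variables that share an unobserved environment look coupled even when they are not. We give conditions under which the single-time stationary distribution of a Langevin system separates true forces from those induced by a switching temperature, at any switching speed. The environment must be autonomous and bounded, and long spells very close to its highest temperature must be at most exponentially rare. It need not be known or Markovian. For potentials with bounded Hessian that are strongly convex at large scales, we prove that the environment adds an effective potential that is flat at infinity. Every such potential made of few-body terms is therefore determined, up to the unit of time, by an explicit formula. Uniqueness also holds for polynomial potentials with positive leading form. For finite-state Markov environments, we further recover the non-reciprocal inputs of every network with linear decay and bounded, smooth, Lipschitz couplings. The results need no genericity assumption. They concern exact distributions rather than finite samples.

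---

Genes in a cell, neurons in a tissue and particles in a solvent respond both to one another and to their surroundings. When the surroundings fluctuate without being recorded, they create dependencies that are easily mistaken for interactions [1, 2]. The difficulty is greatest when only snapshots are available. Couplings fitted to such data, for instance by maximum entropy [3], may then have no mechanical counterpart.

Nicoletti and Busiello [4] posed this problem for Langevin systems whose common diffusion coefficient jumps at random. For linear forces they split the mutual information into an internal part $I_{\rm int}$ and an environmental part $I_{\rm env}$, analytically in suitable limits of fast and slow switching. They asked whether a stochastic environment amounts to effective couplings with recognizable properties, and whether these can be told apart from internal ones. Later work found that nonlinear forces [5] and anisotropic noise [6] can add an interference term, even for slow switching. The additive splitting therefore does not answer the question in general.

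A related literature asks when a stationary distribution determines a drift in the absence of a hidden environment. For linear drifts there are answers for known graphs [7] and, generically, for non-Gaussian noise [8]. Schwank and Drton treat nonparametric drifts when the diffusivity and the graph are known. Their graph is either acyclic [9], or free of two-cycles and accompanied by a concavity condition on the density [10].

Here we answer the question of Ref. [4] for a nonparametric class of nonlinear potentials, without separating time scales. The coupling induced by the environment turns out to be purely collective: it fades as soon as any one variable becomes large. A nonconstant sum of few-body terms cannot do this, so the two contributions can be separated exactly. A second argument treats non-reciprocal networks whose graph is unknown and may contain any feedback loop.

We consider $N$ degrees of freedom obeying

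$$dx=[F(x)+b(t,x)]\,dt+\sqrt{2D(t)}\,dB_t ,\tag{1}$$

where $B$ is a standard Brownian motion in $\mathbb R^N$ and $F$ is the internal force. The environment sets the temperature $D(t)$ and may exert a force $b(t,x)$, smooth in $x$. The pair $(D,b)$ is a stationary process independent of $B$. It is constant between switches, of which there are finitely many in any bounded interval. We observe only the stationary density $p(x)$.

A change in the unit of time leaves $p$ unchanged, so we always choose the unit in which the highest temperature is $1$. We call the environment *admissible* if, for some constants $D_0,C_0,\gamma>0$ and all large $T$,

$$D_0\le D\le 1,\qquad |b|+|\nabla b|\le C_0(1-D),\qquad \mathbb P\Big[\int_{-T}^0(1-D)\,dt\le e^{-T}\Big]\ge e^{-\gamma T}.\tag{2}$$

The second condition makes $F$ the force in the hottest state. The third says that hot spells are not too rare.

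Every irreducible finite Markov chain of positive temperatures is admissible, whatever its rates, which covers the environments of Ref. [4]. If the chain has a single hottest state, its other states may carry arbitrary smooth, bounded, Lipschitz forces, such as a common input. Constant temperatures and frozen finite mixtures are also admissible. So is a temperature redrawn uniformly from $[D_0,1]$ at Poisson times.

We first treat reciprocal forces, $F=-\nabla U$, of two kinds. A smooth potential is *soft* if its Hessian is bounded and, for some $m,R_0>0$,

$$[\nabla U(x)-\nabla U(y)]\cdot(x-y)\ge m|x-y|^2\quad\text{whenever } |x-y|\ge R_0 .\tag{3}$$

A positive definite quadratic form plus any smooth function with bounded first and second derivatives is soft. Interactions may thus be arbitrarily strong and may create many wells. We call a potential *polynomial* if it is a nonconstant polynomial whose top-degree part is positive away from the origin, like the quartic double well of Ref. [5]. In both cases we define the environmental potential $\Phi$ by

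$$p(x)=e^{-U(x)-\Phi(x)} .$$

For infinitely slow jumps among finitely many temperatures, with $b=0$, the density $p$ is a mixture of Boltzmann weights, and the hottest weight dominates the tails. Using the tails in this way is a classical idea in the theory of mixtures [11], in superstatistics [12] and in econometrics [13]. A Gaussian instance appears in Ref. [10], and tails of switching linear diffusions are studied in Refs. [14, 15].

At finite speed $p$ is no longer such a mixture, because the system remembers the history of the temperature. We must show that a large fluctuation erases this memory from every variable, including those that are not large.

**Theorem 1.** *Let $U$ be soft or polynomial, and let the environment be admissible. Then, for some constant $C$,*

$$-C\le\Phi(x)\le C\log(2+|x|).\tag{4}$$

*If $U$ is soft, there is also an exponent $\kappa>0$, depending on $U$ alone, such that*

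$$\sup_{|y|\le1}|\Phi(x+y)-\Phi(x)|\le C(1+|x|)^{-\kappa}.\tag{5}$$

All proofs are in the Supplemental Material. The mechanism is that a soft system needs a time of order $\log|x|$ to climb to a distant point $x$. The climb is overwhelmingly more likely during a hot spell, and such a spell lasts long enough for the earlier environment to be forgotten.

We call $U$ *few-body* if $U=U_1+\dots+U_n$, where each $U_k$ is constant along some nonzero vector $e_k$. Each term then involves fewer than $N$ linear combinations of the variables. Examples are all pairwise potentials when $N\ge3$, all potentials $V_1(x_1)+V_2(x_2)+V_3(x_1-x_2)$ when $N=2$, and all polynomials when $N\ge2$. We choose the signs of the $e_k$ so that they lie in a common open half-space, and we write $e_S=\sum_{k\in S}e_k$.

**Theorem 2.** *Let $N\ge2$. Suppose that two few-body potentials, each soft or polynomial, give the same density $p$ in two possibly different admissible environments. Then they differ by a constant. For a soft few-body potential, as $R\to\infty$,*

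$$U(x)-U(0)=\sum_{\emptyset\ne S\subseteq\{1,\dots,n\}}(-1)^{|S|}\log\frac{p(x+Re_S)}{p(Re_S)}+O(R^{-\kappa}),\tag{6}$$

*uniformly for $x$ in bounded sets.*

Within this class, an environment can neither imitate an interaction nor conceal one. The sum in Eq. (6) contains no environmental parameter. For pairwise potentials with $N\ge3$, the $e_k$ can be taken to be the coordinate vectors, so the interaction graph need not be known.

These theorems have the following consequences for the mutual information.

**Corollary.** *(i) Within the class of Theorem 2, $p$ determines the Boltzmann law $\propto e^{-U/D}$, and hence $I_{\rm int}$, at every temperature $D$. If the environment is known to be a two-state Markov chain with $b=0$ and temperatures $D_-<D_+=1$, then $p$ also determines $D_-$ and both switching rates.*

*(ii) Let $N\ge3$, let $U$ be soft, and let the environment be admissible. Denote by $I_{\rm tot}(z)$ and $I_{\rm int}(z)$ the mutual information of $x_1$ and $x_2$ given $(x_3,\dots,x_N)=z$, under $p$ and under the law $\propto e^{-U}$ respectively. Then*

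$$|I_{\rm tot}(z)-I_{\rm int}(z)|\le C(1+|z|)^{-\kappa}.\tag{7}$$

Thus the environmental and interference contributions disappear together when we condition on a large value of any other variable.

We now drop reciprocity and consider

$$F(x)=-\Lambda x+g(x),\qquad \Lambda={\rm diag}(\lambda_1,\dots,\lambda_N)>0,\tag{8}$$

where $g$ is smooth, bounded and Lipschitz. This is a standard form for neural and regulatory networks with saturating responses. Write $\langle y\rangle=\sqrt{1+|y|^2}$, and for $a\in\mathbb R^N$ define

$$\Psi_a(x)=e^{\Lambda a\cdot x-|a|\langle x-a\rangle},\qquad J(a)=\frac{\int(\Lambda x\cdot\nabla\Psi_a-\Delta\Psi_a)\,p\,dx}{\int\Psi_a\,p\,dx}.$$

**Theorem 3.** *Let $F$ have the form (8), and let the environment be an admissible irreducible Markov chain with finitely many states. Then*

$$\log\int e^{\theta\cdot x}p\,dx=\tfrac12\,\theta\cdot\Lambda^{-1}\theta+O(|\theta|),\qquad g(a)\cdot\Lambda a=J(a)+o(|a|)\tag{9}$$

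*as $|\theta|,|a|\to\infty$. In particular, consider the models with $g_\mu=u_\mu-\partial_\mu V$, where $\nabla V$ is bounded and each input $u_\mu$ is independent of $x_\mu$. Among these models, $p$ determines $\Lambda$ and determines every $u_\mu$ up to an additive constant. Among those with $V=0$, it determines $F$.*

The term $V$ can absorb any bounded self-regulation. For a network with such self-regulation, the snapshot distribution therefore reveals which variable acts on which, and through what function.

The main hypotheses cannot simply be removed, as we show in Sec. H. If $N$-body potentials are allowed, a switching environment can be imitated exactly by a constant one. Equation (5) can fail without the Hessian bound or without the condition on hot spells. Theorem 3 fails for unbounded inputs.

Several questions remain open. We have not treated environments that receive feedback from the system or whose temperature diffuses continuously. Theorem 3 does not identify the reciprocal remainder $V$. Finally, Eqs. (6) and (9) use rare events, and we make no claim about how many samples they need. They establish that the interactions are encoded in the snapshots, and the next task is to extract them efficiently.

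## References

[1] A. Hilfinger and J. Paulsson, Proc. Natl. Acad. Sci. USA **108**, 12167 (2011).

[2] J. Touboul and A. Destexhe, Phys. Rev. E **95**, 012413 (2017).

[3] E. Schneidman, M. J. Berry, R. Segev, and W. Bialek, Nature **440**, 1007 (2006).

[4] G. Nicoletti and D. M. Busiello, Phys. Rev. Lett. **127**, 228301 (2021); arXiv:2107.08985.

[5] G. Nicoletti and D. M. Busiello, Phys. Rev. E **106**, 014153 (2022); arXiv:2204.01644.

[6] A. Marchetti, D. M. Busiello, and G. Nicoletti, arXiv:2605.13556.

[7] P. Dettling, R. Homs, C. Améndola, M. Drton, and N. R. Hansen, SIAM J. Matrix Anal. Appl. **44**, 1799 (2023).

[8] C. O. Recke and N. R. Hansen, arXiv:2603.17142.

[9] R. Schwank and M. Drton, arXiv:2606.30467.

[10] R. Schwank and M. Drton, arXiv:2611.11288.

[11] H. Teicher, Ann. Math. Statist. **34**, 1265 (1963).

[12] H. Touchette and C. Beck, Phys. Rev. E **71**, 016131 (2005).

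[13] G. Chamberlain, J. Econometrics **32**, 189 (1986).

[14] B. de Saporta and J.-F. Yao, Ann. Appl. Probab. **15**, 992 (2005).

[15] J.-B. Bardet, H. Guérin, and F. Malrieu, arXiv:0912.3231.

[16] D. G. Aronson and J. Serrin, Arch. Ration. Mech. Anal. **25**, 81 (1967).

[17] M. Hairer and J. C. Mattingly, in *Seminar on Stochastic Analysis, Random Fields and Applications VI* (Birkhäuser, 2011), p. 109.

[18] F.-Y. Wang, Probab. Theory Relat. Fields **109**, 417 (1997).

[19] A. Eberle, Probab. Theory Relat. Fields **166**, 851 (2016).

[20] K. D. Elworthy and X.-M. Li, J. Funct. Anal. **125**, 252 (1994).

[21] V. I. Bogachev, N. V. Krylov, M. Röckner, and S. V. Shaposhnikov, *Fokker–Planck–Kolmogorov Equations* (AMS, 2015).

[22] F.-Y. Wang, Ann. Probab. **42**, 994 (2014).

[23] W. Horsthemke and R. Lefever, *Noise-Induced Transitions* (Springer, 1984).

---

# Supplemental Material

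The positive constants $c,C$ may change from line to line. They may depend on the model, but never on the realized history of the environment. We write $\mathsf B_r$ for the closed ball of radius $r$ about the origin, and $O(R^{-\infty})$ for a quantity smaller than every inverse power of $R$.

## A. The Fokker–Planck equation for a fixed environmental history

For a fixed history, the density of $x(t)$ solves

$$\partial_t\rho=D\Delta\rho-\nabla\cdot[(F+b)\rho].\tag{S1}$$

In all our models $x\cdot(F+b)\le C-c|x|^2$, so $|x|^2$ is a Lyapunov function, uniformly in the history. We also use the parabolic Harnack inequality [16]: for each $r$, nonnegative solutions of Eq. (S1) satisfy $\sup_{\mathsf B_r}\rho_t\le C_r\inf_{\mathsf B_r}\rho_{t+1}$ at times $t$ at least one unit after their start. Locally bounded solutions also obey uniform local Hölder estimates [16].

These facts give the drift and minorization conditions of Harris' theorem. Its contraction proof [17] applies to any sequence of kernels that satisfy them with common constants. Hence the initial condition is forgotten, and the density at time $0$ converges as the starting time tends to $-\infty$. The stationary density $p$ is the average of this limit over histories.

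In Secs. A–F we take $F=-\nabla U$ and normalize $\int e^{-U}=1$. Let $d\ge2$ be the degree of $U$, with $d=2$ for soft potentials. For large $|x|$,

$$U\asymp|x|^d,\qquad|\nabla U|\asymp|x|^{d-1},\qquad\Delta U=O(|x|^{d-2}).$$

It suffices to estimate *truncated* histories, for which $D=1$, $b=0$ and $\rho=e^{-U}$ before some remote time. Their second moments are uniformly bounded, so a fixed ball carries half the mass at all times. Harnack's inequality then gives, for every $r$,

$$c_r\le\rho_t\le C_r\quad\text{on }\mathsf B_r\text{ for all }t.\tag{S2}$$

By the Hölder estimates, the truncated densities converge locally uniformly as the truncation time recedes. The bounds below do not depend on that time, so they pass to the limit.

Put $\rho=e^{-U}h$, so that $e^{-\Phi}$ is the average of $h$ at time $0$. Write $b=(1-D)\tilde b$, with $\tilde b=0$ when $D=1$, and set

$$\delta=\frac{1-D}{D},\qquad\beta=\nabla U-\tilde b,\qquad\mathcal V=|\nabla U|^2-\Delta U+\nabla\cdot\tilde b-\tilde b\cdot\nabla U .$$

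Equation (S1) becomes

$$D^{-1}\partial_th=\mathcal Lh+\delta\,(\beta\cdot\nabla h-\mathcal Vh),\qquad\mathcal L=\Delta-\nabla U\cdot\nabla .\tag{S3}$$

We now label times by the backward clock $s=\int_t^0D\,dt'$, so that $\delta\,ds=(1-D)\,|dt|$. Let $Z$ solve

$$dZ_s=[-\nabla U(Z_s)+\delta_s\beta_s(Z_s)]\,ds+\sqrt2\,dB_s,\qquad Z_0=x.$$

The function $h$ is smooth between switches and continuous across them. Itô's formula therefore gives

$$h_0(x)=E_x\Big[e^{-\int_0^\tau\delta_s\mathcal V_s(Z_s)ds}\,h_\tau(Z_\tau)\Big]\tag{S4}$$

for every bounded stopping time $\tau$ that does not exceed the exit time from some ball.

## B. Upper and lower bounds on the environmental potential

Fix $K\ge1$ so large that $\mathcal V\ge0$ and $\mathcal L|x|^2\le-c_1|x|^2$ for $|x|\ge K$, with $c_1>0$.

The density $\rho$ is the increasing limit of the densities of the process killed on leaving $\mathsf B_n$ after the truncation time. The corresponding functions $h^{(n)}\le h$ solve Eq. (S3), start from $1$ and vanish on $|x|=n$. By Eq. (S2) they are bounded on $\mathsf B_K$. The maximum principle on the annulus $K\le|x|\le n$ gives $h^{(n)}\le C$. Hence

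$$0<h\le C\tag{S5}$$

everywhere, for every history. Averaging proves $\Phi\ge-C$.

For the other bound, let $R=|x|$ be large and put $T=A\log R$, where $A\ge2d$ and $c_1D_0A\ge3$. Consider a history with $\int_{-T}^0(1-D)\,dt\le e^{-T}$. Then $\int_0^{D_0T}\delta\,ds\le R^{-2d}$.

Let $\tau$ be the smaller of $D_0T$ and the exit time of $Z$ from $\{K<|z|<2R\}$. In this annulus,

$$2z\cdot\beta\le CR^{d-2}|z|^2,\qquad\mathcal V\le CR^{2d-2}.$$

The first bound shows that $\exp(c_1s-CR^{d-2}\int_0^s\delta)\,|Z_s|^2$ is a supermartingale up to $\tau$. Thus $E_x[e^{c_1\tau}|Z_\tau|^2]\le2R^2$ for large $R$. The variable $e^{c_1\tau}|Z_\tau|^2$ is at least $4R^2$ unless $Z$ exits through the inner sphere. That exit therefore has probability at least $1/2$.

The second bound shows that the weight in Eq. (S4) is at least $1/2$. Together with Eq. (S2), this gives $h_0(x)\ge c$. By Eq. (2), the histories considered have probability at least $R^{-\gamma A}$, so

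$$e^{-\Phi(x)}\ge cR^{-\gamma A}.\tag{S6}$$

Bounded $x$ are covered by Eq. (S2). This proves Eq. (4).

## C. Loss of memory at the highest temperature

From now until the end of Sec. D, $U$ is soft. Let $X^z_t$ be the diffusion with generator $\mathcal L$ started at $z$, and let $P_t$ be its semigroup. We use three known results.

1. Wang's Harnack inequality [18]: if the Hessian of $U$ is bounded below, then for $q>1$ and bounded $k\ge0$,
$$(P_1k(z))^q\le P_1(k^q)(z')\,e^{Cq|z-z'|^2/(q-1)}.$$
2. Eberle's contraction [19]: under Eq. (3) and a bounded Hessian, the laws of $X_t^z$ and $X_t^{z'}$ are within $Ce^{-2\lambda t}|z-z'|$ in the $L^1$ Wasserstein distance. Here $\lambda>0$ depends only on $U$.
3. The gradient estimate $\|\nabla P_1k\|_\infty\le C\|k\|_\infty$, valid for a bounded Hessian [20].

The last two combine to give, in total variation,

$$\|P_t(z,\cdot)-P_t(z',\cdot)\|\le Ce^{-2\lambda t}|z-z'|,\qquad t\ge1.\tag{S7}$$

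This additive bound is not enough, because $e^{-\Phi}$ may be smaller than its right-hand side. We need an almost multiplicative version.

**Lemma.** *For each $\epsilon\in(0,1)$ there are $C_\epsilon$ and $T_\epsilon$ such that*

$$|P_Tk(x+y)-P_Tk(x)|\le C_\epsilon\,e^{-\lambda T}\,(P_Tk(x))^{1-\epsilon}\tag{S8}$$

*for all $T\ge T_\epsilon$, all $x$, all $|y|\le1$ and all measurable $k$ with $0\le k\le1$.*

The essential point is that $\lambda$ does not depend on $\epsilon$.

*Proof.* Let $\phi_t$ solve $\dot\phi=-\nabla U(\phi)$ with $\phi_0=x$, and put $\xi_t=X_t^{x+y}-\phi_t$. By Eq. (3) and the Hessian bound, the drift of $\xi$ has scalar product at most $C-m|\xi|^2$ with $\xi$. For $\eta=m/4$, the generator of $\xi$ applied to $e^{\eta|\xi|^2}$ is then at most $C-e^{\eta|\xi|^2}$. Hence

$$E\,e^{\eta|X_t^{x+y}-\phi_t|^2}\le C\qquad\text{for all }t,\ x\text{ and }|y|\le1.\tag{S9}$$

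Wang's inequality with $1/q=1-\epsilon$, together with $k^q\le k$, gives

$$P_1k(z)\le(P_1k(z'))^{1-\epsilon}e^{C|z-z'|^2/\epsilon}.$$

Drive $X^z$ and $X^{z'}$ with the same noise. Equation (3) yields $|X_s^z-X_s^{z'}|^2\le R_0^2+e^{-2ms}|z-z'|^2$. Choose $s=s_\epsilon$ large and put $k_*=P_{s+1}k$. Jensen's inequality gives

$$k_*(z)\le C_\epsilon\,k_*(z')^{1-\epsilon}\,e^{\eta|z-z'|^2/2}.\tag{S10}$$

Let $t=T-s-1\ge1$. Taking $z'=\phi_t$ and using Eq. (S9), we obtain

$$P_t(k_*^2)(x+y)\le C_\epsilon\,k_*(\phi_t)^{2(1-\epsilon)},\qquad|y|\le1.$$

By Eq. (S9) again, a ball of fixed radius about $\phi_t$ carries half of $P_t(x,\cdot)$. It therefore contains a point $z'$ with $k_*(z')\le2P_tk_*(x)=2P_Tk(x)$. Equation (S10) with $z=\phi_t$ gives $k_*(\phi_t)\le C_\epsilon(P_Tk(x))^{1-\epsilon}$.

Finally, by the Cauchy–Schwarz inequality and Eq. (S7),

$$|P_tk_*(x+y)-P_tk_*(x)|\le Ce^{-\lambda t}\big[P_t(k_*^2)(x+y)+P_t(k_*^2)(x)\big]^{1/2}\le C_\epsilon e^{-\lambda T}(P_Tk(x))^{(1-\epsilon)^2}.$$

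Replacing $\epsilon$ by $\epsilon/2$ proves the lemma. ∎

## D. Flatness of the environmental potential at infinity

Choose $L$ with $\|\nabla^2U\|\le L$ and $|\nabla U(z)|\le L\langle z\rangle$. Fix a history, a point $x$ with $R=|x|$ large, and $|y|\le1$. Let $T$ be the largest time such that

$$T\le T_*:=\frac{\log R}{20L},\qquad\int_0^T\delta_s\,ds\le R^{-3/2}.$$

The gradient flow $\phi_s$ from $x$ satisfies $R^{19/20}\le\langle\phi_s\rangle\le CR^{21/20}$ on $[0,T]$. Define

$$a_s=\int_0^s\delta_r\nabla U(\phi_r)\,dr,\qquad w=e^{-\int_0^T\delta_s|\nabla U(\phi_s)|^2ds},\qquad k(z)=h_T(z+a_T).$$

None of these depends on $y$ or on the noise. They satisfy $|a_s|\le CR^{-9/20}$, $w\le1$ and $0\le k\le C$. We claim that

$$h_0(x+y)=w\,P_Tk(x+y)\,[1+O(R^{-1/5})]+O(R^{-\infty}).\tag{S11}$$

For soft $U$ the process $Z$ does not explode, $\mathcal V\ge-C$, and $h$ is bounded. Thus Eq. (S4) holds with $\tau=T$, and its integrand is at most $C$. Start $Z$ at $x+y$ and put $\tilde Z_s=Z_s-a_s$. This process has drift $-\nabla U+f_s$, where

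$$f_s(z)=\nabla U(z)-\nabla U(z+a_s)+\delta_s[\beta_s(z+a_s)-\nabla U(\phi_s)].$$

Therefore $|f_s(z)|\le L|a_s|+C\delta_s(1+|z-\phi_s|)$.

*The paths stay in a tube.* Gronwall's inequality gives

$$\sup_{s\le T}|\tilde Z_s-\phi_s|\le CR^{1/20}\big(1+\sup_{s\le T}|B_s|\big),$$

and the same bound holds for $X^{x+y}$. Both processes therefore remain in the tube $|z-\phi_s|\le R^{1/10}$, except with probability $O(R^{-\infty})$.

*The weight is almost constant in the tube.* There we have

$$\big|\mathcal V_s(z+a_s)-|\nabla U(\phi_s)|^2\big|\le CR^{23/20}.$$

Since $\int_0^T\delta\le R^{-3/2}$, the weight in Eq. (S4) equals $w[1+O(R^{-7/20})]$.

*The two path laws almost agree in the tube.* Switch off $f$ when the path leaves the tube. Since $\delta\le1/D_0$,

$$\int_0^T|f_s|^2ds\le CR^{-9/10}\log R+CR^{-13/10}\le R^{-4/5}.$$

On paths that remain in the tube, the law of $\tilde Z$ has the Girsanov density

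$$\mathcal E=\exp\Big(\tfrac1{\sqrt2}\int_0^T f\cdot dB-\tfrac14\int_0^T|f|^2ds\Big)$$

with respect to the law of $X^{x+y}$. By the exponential martingale inequality, $|\log\mathcal E|\le R^{-1/5}$ outside an event of probability at most $2e^{-cR^{2/5}}$. Since $E\,\mathcal E^2\le2$, that event contributes $O(R^{-\infty})$.

These three estimates prove Eq. (S11).

If $T<T_*$, then $\int_0^T\delta=R^{-3/2}$ and $w\le e^{-cR^{2/5}}$. Both $h_0(x)$ and $h_0(x+y)$ are then $O(R^{-\infty})$.

If $T=T_*$, we apply the lemma to $k/C$. We use $w\le w^{1-\epsilon}$, Eq. (S5), and the bound $wP_Tk(x)\le2h_0(x)+O(R^{-\infty})$ that follows from Eq. (S11).

In both cases we obtain, for every history and all $R$ larger than a threshold depending on $\epsilon$,

$$|h_0(x+y)-h_0(x)|\le C_\epsilon R^{-2\kappa}\,h_0(x)^{1-\epsilon}+O(R^{-\infty}),\qquad2\kappa=\min\Big\{\frac15,\frac{\lambda}{20L}\Big\}.$$

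Now average over histories and apply Jensen's inequality. Dividing by $e^{-\Phi(x)}$ and using Eq. (S6) gives

$$\big|e^{\Phi(x)-\Phi(x+y)}-1\big|\le C_\epsilon R^{-2\kappa+\epsilon\gamma A}+O(R^{-\infty}).$$

Choosing $\epsilon\le\kappa/(\gamma A)$ proves Eq. (5) for large $|x|$. For bounded $x$ it follows from Eq. (4). Theorem 1 is proved. ∎

## E. Disentangling the potential and the mutual information

*Proof of Theorem 2.* Let $U$ be soft and few-body. The difference operator with step $Re_k$ annihilates $U_k$, and these operators commute. Their product therefore annihilates $U$:

$$\sum_{S\subseteq\{1,\dots,n\}}(-1)^{|S|}\,U(x+Re_S)=0 .$$

Subtract the same identity at $x=0$, and substitute $U=-\log p-\Phi$ in every term with $S\ne\emptyset$. For such $S$ we have $e_S\ne0$, because the $e_k$ lie in an open half-space. Applying Eq. (5) along steps of length at most one gives $\Phi(x+Re_S)-\Phi(Re_S)=O(R^{-\kappa})$. This proves Eq. (6).

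Now let $U$ and $U'$ give the same $p$. If both are soft, pool their directions into one list, adding zero terms and changing signs where necessary. Equation (6) with this list holds for both potentials, so $U-U'$ is constant.

In the other cases we use Eq. (4), which gives $|U-U'|\le C\log(2+|x|)$. If both potentials are polynomial, their difference is then constant. If one is soft and the other polynomial, the polynomial has degree two. It is then soft, and the first case applies. ∎

The first sentence of part (i) of the corollary follows immediately.

*Proof of part (ii) of the corollary.* Fix $z$, write $y=(x_1,x_2)$, and translate $y$ so that $U(\cdot,z)$ is minimal at $0$. Softness and Eq. (5) give, uniformly in $z$,

$$c|y|^2-C\le U(y,z)-U(0,z)\le C|y|^2,\qquad|\Phi(y,z)-\Phi(0,z)|\le C\langle z\rangle^{-\kappa}\langle y\rangle .$$

For $t\in[0,1]$, let $q_t(y)\propto e^{-U(y,z)-t\Phi(y,z)}$ be a probability density, with marginals $q_{t,1}$ and $q_{t,2}$. Each of these three densities lies between $ce^{-C|\cdot|^2}$ and $Ce^{-c|\cdot|^2}$. Hence $\ell_t=\log[q_t/(q_{t,1}q_{t,2})]$ satisfies $|\ell_t|\le C\langle y\rangle^2$.

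The same bounds justify differentiating the mutual information under the integral sign:

$$\frac{d}{dt}I(q_t)=\int\ell_t\,\partial_tq_t\,dy=-{\rm Cov}_{q_t}\big(\Phi(\cdot,z),\ell_t\big)=O(\langle z\rangle^{-\kappa}).$$

Integrating over $t\in[0,1]$ gives Eq. (7). ∎

## F. Recovering a dichotomous environment

We complete the proof of part (i) of the corollary. Let $w_\pm$ be the rates of jumping into the states $\pm$. Let $p_\pm$ be the joint stationary densities, so that $p=p_++p_-$. With $L_Du=D\Delta u+\nabla\cdot(u\nabla U)$, they solve

$$L_1p_+-w_-p_++w_+p_-=0,\qquad L_{D_-}p_-+w_-p_+-w_+p_-=0.\tag{S12}$$

The potential $U$ is known by Theorem 2. Adding the two equations gives $\Delta r=L_1p$ for $r=(1-D_-)p_-$. This determines $r$, because an integrable harmonic function vanishes. The second equation reads

$$D_-\Delta r-(w_++w_-)\,r+w_-(1-D_-)\,p=-\nabla\cdot(r\nabla U).$$

It determines $D_-$, $w_+$ and $w_-$ provided that $\Delta r$, $r$ and $p$ are linearly independent.

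Suppose they are not. The functions $\Delta r$ and $r$ are independent, as the Fourier transform shows. Hence $p_+=\alpha\Delta p_-+\alpha'p_-$ for some constants $\alpha,\alpha'$. By Eq. (4) we may integrate against $e^{\theta\cdot x}$:

$$\int e^{\theta\cdot x}p_+\,dx=(\alpha|\theta|^2+\alpha')\int e^{\theta\cdot x}p_-\,dx .$$

Positivity for large $\theta$ gives $\alpha\ge0$, and $\theta=0$ gives $\alpha'=w_+/w_-$.

Equation (S12) then becomes $L_{\tilde D}p_-=0$ with $\tilde D=D_-+\alpha w_->0$. A confining diffusion has a unique stationary probability density [21], so $p_-\propto e^{-U/\tilde D}$. Consequently,

$$p\propto e^{-U/\tilde D}\Big[1+\alpha'+\alpha\big(\tilde D^{-2}|\nabla U|^2-\tilde D^{-1}\Delta U\big)\Big].$$

Equation (4) forces $\tilde D=1$, and hence $\alpha>0$. But then $e^Up$ is unbounded, which contradicts Eq. (4). ∎

## G. Non-reciprocal interactions

We prove Theorem 3. In state $i$ the temperature is $D_i$ and the total force is $F_i=-\Lambda x+g+b_i$. The jump rates are $W_{ij}$. Let $(X_t,i_t)$ be the stationary process. Fix $a$ with $R=|a|$ large, put $\theta=\Lambda a$, and define the measure

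$$\nu(A)=E\big[e^{\theta\cdot X_0-\theta\cdot\Lambda^{-1}\theta/2};\ X_0-a\in A\big].$$

*Step 1: exponential tilting.* Variation of constants gives $X_0=G+\varrho$, where $|\varrho|\le C$ and

$$G=\int_{-\infty}^0e^{\Lambda t}\sqrt{2D}\,dB_t .$$

Given the environment, $G$ is a centered Gaussian vector with covariance $\Sigma=2\int_{-\infty}^0e^{2\Lambda t}D\,dt\le\Lambda^{-1}$. In particular, $p$ has Gaussian tails.

Let $\tilde P$ have density $e^{\theta\cdot G-\theta\cdot\Sigma\theta/2}$ with respect to the original law. Under $\tilde P$ the environment keeps its law, and $G$ is conditionally Gaussian with mean $\Sigma\theta$ and covariance $\Sigma$. The increments $d\tilde B=dB-\sqrt{2D}\,e^{\Lambda t}\theta\,dt$ are Brownian. Moreover,

$$\nu(A)=\tilde E[Q;\ X_0-a\in A],\qquad Q=e^{\theta\cdot\varrho-\theta\cdot(\Lambda^{-1}-\Sigma)\theta/2}\le e^{CR}.$$

With probability at least $R^{-C}$, the chain has spent the last $(\log R)/\min_\mu\lambda_\mu$ units of time in a hottest state. On this event $\|\Lambda^{-1}-\Sigma\|\le CR^{-2}$, so $Q\ge e^{-CR}$ and $|\Sigma\theta-a|\le C$. Hence there are $K_0$ and $C_1$ such that

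$$e^{-C_1R}\le\nu(\mathsf B_{K_0})\le\nu(\mathbb R^N)\le e^{C_1R}.\tag{S13}$$

This proves the first relation in Eq. (9).

*Step 2: nearby balls have comparable mass.* We use a coupling by change of measure of the kind used for shift Harnack inequalities [22]. Fix $r>0$ and $K\ge K_0$. In this step the constants may depend on $K$. For $|v|\le K$ and $\tau=R^{-1/4}$, set

$$X'_t=X_t-(1+t/\tau)v,\qquad\sqrt{2D}\,\eta_t=v/\tau+F_{i_t}(X_t')-F_{i_t}(X_t),\qquad-\tau\le t\le0 .$$

Then $X'$ starts from $X_{-\tau}$ and solves Eq. (1) with noise $dB-\eta\,dt$. By Girsanov's theorem, $X_0'=X_0-v$ has law $p$ after reweighting by $\mathcal E=\exp(\int\eta\cdot dB-\frac12\int|\eta|^2dt)$. Therefore

$$\nu(\mathsf B_r)=\tilde E\big[Q\,\mathcal Ee^{-\theta\cdot v};\ X_0-a\in v+\mathsf B_r\big].$$

Since $\sqrt{2D}\,\eta=v/\tau+O(1)$, we have $\int_{-\tau}^0\sqrt{2D}\,\eta\cdot e^{\Lambda t}\theta\,dt=\theta\cdot v+O(\tau R)$. Thus

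$$\log\mathcal E-\theta\cdot v=\int_{-\tau}^0\eta\cdot d\tilde B+O(R^{3/4}).$$

The stochastic integral has quadratic variation at most $CR^{1/4}$. It is therefore below $-R^{3/4}$ with $\tilde P$-probability at most $e^{-cR^{5/4}}$. It follows that

$$\nu(v+\mathsf B_r)\le e^{CR^{3/4}}\nu(\mathsf B_r)+e^{CR-cR^{5/4}}.$$

Cover $\mathsf B_K$ by finitely many such balls. The last term is negligible by Eq. (S13), so for fixed $r$ and $K$,

$$\nu(\mathsf B_K)\le e^{o(R)}\,\nu(\mathsf B_r).\tag{S14}$$

*Step 3: localization.* Let $\hat P$ be the law of $(X_0,i_0)$ reweighted by $\Psi_a(X_0)$ and normalized. Under $\hat P$, the law of $Y=X_0-a$ is proportional to $e^{-R\langle y\rangle}\nu(dy)$. Its normalization is at least $e^{-R\langle r/2\rangle}\nu(\mathsf B_{r/2})$.

Fix $r\in(0,1)$ and $K\ge K_0+2C_1+3$. Use Eq. (S14) on $r<|y|\le K$, and Eqs. (S13) and (S14) on $|y|>K$. This gives

$$\hat E[\langle Y\rangle;\ |Y|>r]\le e^{-R(\langle r\rangle-\langle r/2\rangle)+o(R)}+e^{-R(\langle K\rangle-\langle r/2\rangle-2C_1)+o(R)}=O(R^{-\infty}).\tag{S15}$$

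Since $r$ is arbitrary, $\hat E|Y|\to0$.

*Step 4: stationarity.* With $y=x-a$, put

$$\zeta=\nabla\log\Psi_a=\theta-R\,y/\langle y\rangle,\qquad q_i=F_i\cdot\zeta+D_i(|\zeta|^2+\nabla\cdot\zeta).$$

The Gaussian tails allow us to test the stationary equation for state $i$ against $\Psi_a$. We obtain

$$\hat E[q_i;\ i_0=i]=\sum_{j\ne i}\big[W_{ij}\hat P(i_0=i)-W_{ji}\hat P(i_0=j)\big]=O(1).\tag{S16}$$

Everywhere we have $|q_i|\le CR^2\langle y\rangle$. For $|y|\le r$ we have

$$q_i=-(1-D_i)|\theta|^2+O(rR^2+R).$$

Take $r$ small. Then $q_i\le-cR^2$ on this ball for every state with $D_i<1$. Equations (S15) and (S16) imply that each such state has $\hat P(i_0=i)=O(R^{-2})$.

All states with $D_i=1$ have $b_i=0$ and share the same function $q_i=:q$. For the other states, $|q-q_i|\le CR^2$. The middle expressions in Eq. (S16) sum to zero over $i$, so $\hat E\,q=O(1)$. By the definition of $J$, this says that

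$$\hat E[g(X_0)\cdot\zeta]=J(a)+O(1).$$

Finally, $|g(X_0)\cdot\zeta-g(a)\cdot\theta|\le CR|Y|$, whose mean is $o(R)$. This proves the second relation in Eq. (9).

*Step 5: the inputs.* Suppose that two models with $g_\mu=u_\mu-\partial_\mu V$ and $g'_\mu=u'_\mu-\partial_\mu V'$ give the same $p$. By Eq. (9) they have the same $\Lambda$, and hence the same $J$.

Take $a_\mu=t\to\infty$, with the other coordinates fixed at $y$, and put $H=V-V'$. Equation (9) gives $\partial_\mu H(t,y)\to(u_\mu-u'_\mu)(y)$. Hence $H(t,y)/t$ has the same limit. Since $\nabla H$ is bounded, this limit cannot depend on $y$. Thus $u_\mu-u_\mu'$ is constant, and it is zero if $V=V'=0$. ∎

## H. Why the hypotheses are needed

In these examples $b=0$. The first two use the dichotomous environment of Sec. F. Given its history, a coordinate in the potential $y^2/2$ is a centered Gaussian with variance $S=2\int_{-\infty}^0e^{2t}D\,dt$. The variable $S$ has density proportional to $(1-S)^{w_-/2-1}(S-D_-)^{w_+/2-1}$ on $(D_-,1)$ [23].

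*The few-body restriction.* Take $U=|x|^2/2$. Then

$$-\nabla\log p=x\,E[S^{-1}|x],\qquad-\nabla^2\log p=E[S^{-1}|x]\,\mathbb 1-{\rm Var}(S^{-1}|x)\,xx^{\mathsf T}.$$

Laplace's method gives $E[S^{-1}|x]=1+O(|x|^{-2})$ and ${\rm Var}(S^{-1}|x)=O(|x|^{-4})$. Hence $U'=-\log p$ is soft. It yields the same $p$ at the constant temperature $1$. Yet $U'-U$ is not constant, because $E[S^{-1}|x]>1$.

*The Hessian bound.* The potential $U=y^2/2+z^4$ satisfies Eq. (3) but has unbounded Hessian. Put $m_\pm(z)=\int(1-y^2)p_\pm(y,z)\,dy$. These functions are nonnegative and not identically zero, because $y$ and $z$ are independent given the history and $S<1$. Equation (S12) shows that $M=e^{z^4}m_+$ satisfies

$$M''-4z^3M'-(w_-+2)M=-w_+e^{z^4}m_-\le0 .$$

Thus $M>0$ by the strong maximum principle. Also, $e^{-(w_-+2)t}M(Z_t)$ is a supermartingale for $dZ=-4Z^3dt+\sqrt2\,dB$. This diffusion reaches $[-1,1]$ in a mean time bounded uniformly in its starting point, so $M\ge c$.

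By Eq. (4) in one dimension, the marginal density of $z$ is at most $Ce^{-z^4}$. Therefore $E[y^2|z]\le1-c$ for all $z$. Equation (5) would instead imply $E[y^2|z]\to1$, so it fails for this potential.

*The hot spells.* Take $U=|x|^2/2$ and a frozen temperature with $\mathbb P[D^{-1}-1\le t]=e^{1-1/t^2}$ for $0<t\le1$. Laplace's method gives $\Phi\asymp|x|^{4/3}$ at infinity. Both Eq. (4) and Eq. (5) fail.

*Bounded inputs.* For $N=2$ take $F=-x+\omega(x_2,-x_1)$. Given any history, the stationary law is an isotropic Gaussian whose variance does not depend on $\omega$. The linear inputs $u_1=\omega x_2$ and $u_2=-\omega x_1$ are therefore invisible in $p$.
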